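# Deciding Finite Bisimulation for Polynomial Systems with a Stable, Locally Invertible Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Lazar and Belta constructed a finite bisimulation quotient for a stable linear system with polytopic observations, after collapsing a neighborhood of the origin to one state. We treat polynomial dynamics and semialgebraic working, target and observed sets, and we do not require any neighborhood to be collapsed. A finite quotient may then fail to exist. We give a necessary and sufficient condition for its existence under two assumptions: the Jacobian at the equilibrium is invertible, and trajectories that remain in the working set converge uniformly to the equilibrium. A Lyapunov function on a bounded working set ensures the second. For rational data, the condition yields an algorithm that always terminates, and either returns the coarsest quotient or reports that no finite one exists. If either assumption is dropped, the problem becomes undecidable.

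## 1. Introduction

A finite bisimulation quotient is an exact finite model of a dynamical system. Once it is known, temporal logic questions about infinitely many trajectories become questions about a finite graph. The usual way to look for it is partition refinement, which stops if a finite quotient exists and runs forever otherwise. Much of the work on exact abstraction therefore identifies conditions under which refinement must stop.

Ding et al. (2012, Prop. 4.3) gave such a condition for $x_{k+1}=Ax_k$ with $A$ Schur. Their working set and target set are sublevel sets of a polyhedral Lyapunov function, and the observed polytopes lie between the two. Every trajectory reaches the target within a bounded number of steps, and nothing is observed afterwards. This excludes any predicate whose boundary passes through the equilibrium, such as the sign of a tracking error or the ordering of two concentrations.

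In this paper we admit such predicates, together with polynomial dynamics and arbitrary semialgebraic sets. We assume that the Jacobian at the equilibrium is invertible and that trajectories converge to it uniformly for as long as they are observed. Under these assumptions we characterize when a finite bisimulation exists (Theorem 4.1). For rational data we decide this and compute the coarsest quotient (Theorem 4.2). The answer can depend on the nonlinear terms, so it cannot be read off the linearization. Affine systems, including those of Ding et al., reduce to this setting. Neither assumption can be omitted for polynomial systems (Theorem 6.1).

Our approach examines the past of states that approach the equilibrium. The values of an observed polynomial along a nonlinear trajectory need not satisfy a linear recurrence with constant coefficients. We show that, after normalization, they converge to solutions of one fixed recurrence. The possible limits form a semialgebraic set, and the existence of a finite quotient depends only on their leading terms.

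The closest related work is Aydin Gol et al. (2014), which extends the construction of Ding et al. to switched linear systems and still collapses a neighborhood of the origin. We do not consider switching. Lafferriere et al. (2000) obtain finite bisimulations from o-minimal flows in continuous time. A special case of our problem asks whether a maximal admissible set is finitely determined. The standard guarantees for this assume that the origin is interior to the constraints (Gilbert and Tan, 1991; Wang et al., 2021); see Raković and Villanueva (2017) for polynomial dynamics. Frohn et al. (2026) decide whether a linear loop with real eigenvalues has bounded running time. We know of no earlier decision procedure for the nonlinear problem considered here.

Two ideas in our proof come from other areas. Analyzing a linear recurrence through its dominant terms and Kronecker's theorem is standard in the verification of linear systems (Braverman, 2006; Kelmendi, 2022; Karimov, 2024). Ascending chains of ideals along orbits, and the linear action of a map on truncated power series, were used by Novikov and Yakovenko (1999) and Seigal and Yakovenko (2014). Our contribution is to derive from these a description of observations near the equilibrium that is uniform over states, and to turn it into an exact test for bisimulation.

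Sec. 2 collects background and Sec. 3 states the problem. Sec. 4 proves the criterion and gives the algorithm. Sec. 5 applies them to verification and design, Sec. 6 proves the undecidability results, and Sec. 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the infinity norm and $\operatorname{sgn}$ for the sign, with values in $\{-1,0,1\}$. The torus $\mathbb T^s$ consists of the vectors in $\mathbb C^s$ whose entries have modulus one, multiplied entrywise. For $s=0$ it is a single point.

A set is *semialgebraic* if it is defined by a Boolean combination of sign conditions on polynomials. Quantifiers can be eliminated effectively from first-order formulas over the real field with real algebraic coefficients. In particular, the truth of such sentences is decidable (Tarski's theorem; see Basu et al., 2006).

### 2.1 Transition systems and bisimulations

**Definition 2.1.** A *deterministic transition system* $\mathcal T=(Q,\to,\Pi,h)$ has a set of states $Q$, a relation $\to$ giving each state exactly one successor, a finite set $\Pi$, and an observation map $h:Q\to2^\Pi$. The *word* of a state $x_0$ is $o_0o_1\ldots$, where $x_0\to x_1\to\cdots$ and $o_k=h(x_k)$.

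**Definition 2.2.** An equivalence relation on $Q$ is a *bisimulation* if equivalent states have equal observations and equivalent successors. It is *finite* if it has finitely many classes. The classes, with the induced transitions and observations, form the *bisimulation quotient*.

Bisimilar states have the same word, and having the same word is itself a bisimulation. It is therefore the coarsest one. Thus $\mathcal T$ has a finite bisimulation if and only if it generates finitely many words.

### 2.2 Lyapunov functions

Consider the system
$$x_{k+1}=\Phi(x_k),\qquad x_k\in\mathbb R^n. \tag{1}$$

**Definition 2.3.** A function $V:\mathbb R^n\to[0,\infty)$ is a *Lyapunov function on* $\mathcal X$ if there are $\rho\in(0,1)$ and increasing homeomorphisms $\alpha_1,\alpha_2$ of $[0,\infty)$ such that
$$\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad V(\Phi(x))\le\rho V(x)\qquad(x\in\mathcal X).$$

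We do not require $\mathcal X$ to be invariant. Whenever $x,\Phi(x),\ldots,\Phi^k(x)$ all lie in $\mathcal X$, the definition gives
$$\alpha_1(\|\Phi^k(x)\|)\le\rho^k\alpha_2(\|x\|). \tag{2}$$

### 2.3 Algebraic tools

We use the following published results.

* **Hilbert and Artin–Rees** (Atiyah and Macdonald, 1969, Chs. 7 and 10). Every ideal of a polynomial ring in finitely many variables over a field is finitely generated. For any two such ideals $\mathfrak m,J$, we have $\mathfrak m^\ell\cap J\subseteq\mathfrak mJ$ for all sufficiently large $\ell$.
* **Kronecker** (Cassels, 1957, Ch. III). If the entries of $\omega\in\mathbb T^s$ are multiplicatively independent, then each nonempty open $U\subseteq\mathbb T^s$ contains $\omega^k$ for infinitely many $k\ge0$. Applying this to $\omega^q$ and a translate of $U$, we may also prescribe $k$ modulo any $q\ge1$.
* **Masser** (1988). Given nonzero algebraic numbers $\zeta_1,\ldots,\zeta_n$, one can compute a basis of $\{a\in\mathbb Z^n:\prod_i\zeta_i^{a_i}=1\}$.

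## 3. Problem Formulation

Let $\Phi$ in (1) be a polynomial map. We are given a *working set* $\mathcal X$, a *target set* $\mathcal D$, and finitely many *regions* $\mathcal R_i$, $i\in R$. All are semialgebraic, and $\mathcal D$ may be empty. States in $\mathcal S:=\mathcal X\setminus\mathcal D$ are called *active*.

**Definition 3.1.** The *embedding transition system* $\mathcal T_e$ has state set $\mathbb R^n$. An active state $x$ has successor $\Phi(x)$, and any other state is its own successor. For $x\notin\mathcal X$, set $h(x)=\{\Pi_{\rm out}\}$. For $x\in\mathcal X$, the set $h(x)$ consists of the indices $i$ with $x\in\mathcal R_i$, together with $\Pi_{\mathcal D}$ if $x\in\mathcal D$.

For the data of Ding et al. (2012), this is their embedding system with one unreachable class added for the exterior of $\mathcal X$.

An observation is *terminal* if it contains $\Pi_{\rm out}$ or $\Pi_{\mathcal D}$. The *stopping time* of a state is the position of the first terminal letter in its word, or $\infty$ if there is none. Define
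$$\mathcal O_N=\{x:\Phi^k(x)\in\mathcal S\text{ for }0\le k<N\},\qquad \mathcal O_\infty=\bigcap_N\mathcal O_N.$$
The finite stopping times are bounded exactly when $\mathcal O_N=\mathcal O_\infty$ for some $N$. This is necessary for a finite bisimulation. If there are no regions it is also sufficient, since a word is then determined by its stopping time and its terminal letter.

Our two assumptions are the following.

* **(A1)** $\Phi(0)=0$, and the Jacobian $D\Phi(0)$ is invertible.
* **(A2)** $\sup\{\|\Phi^k(x)\|:x\in\mathcal O_{k+1}\}\to0$ as $k\to\infty$, where $\sup\emptyset=0$.

By (2), assumption (A2) holds whenever $\mathcal X$ is bounded and carries a Lyapunov function. The algorithm does not check (A2) and does not need the function as input.

**Problem 3.1.** Given data with rational coefficients satisfying (A1) and (A2), decide whether $\mathcal T_e$ has a finite bisimulation. If so, compute the coarsest bisimulation quotient.

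**Example 3.1.** For $|\gamma|\le1/4$, let
$$\Phi(x)=\left(\tfrac12x_1+\tfrac14x_2^2,\ \ \tfrac14x_2+\gamma x_1^2+\tfrac14x_1^3\right).$$
Take $\mathcal X=[-1,1]^2$, $\mathcal D=\{x\in\mathcal X:x_2\ge0\}$, and no regions. The norm $\|x\|$ is a Lyapunov function on $\mathcal X$ with $\rho=3/4$. The Jacobian at the origin is $\operatorname{diag}(1/2,1/4)$ for every $\gamma$. We will see that a finite bisimulation exists exactly when $\gamma<0$.

## 4. Generating the bisimulation quotient

Through Theorem 4.2 we assume (A1). Coefficients may be arbitrary real numbers, except in statements about computation. Negative powers of $\Phi$ denote iterates of its local inverse at the origin. For fixed integers $a,b$, the identity $\Phi^a\circ\Phi^b=\Phi^{a+b}$ holds near the origin.

Let $f_1,\ldots,f_m$ be the polynomials describing the given sets. Their Boolean formulas define a map $H:\{-1,0,1\}^m\to2^\Pi$ with
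$$h(x)=H(\operatorname{sgn}f_1(x),\ldots,\operatorname{sgn}f_m(x)).$$

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $D\Phi(0)$, and let $G$ be the multiplicative group generated by the numbers $\lambda_i/|\lambda_i|$. Let $p$ be the order of its torsion subgroup. The group of $p$-th powers of elements of $G$ is free abelian, and we fix a basis $\omega=(\omega_1,\ldots,\omega_s)$ of it. For rational data, $p$ and $\omega$ are computable by Masser's theorem and the Smith normal form.

Put $F=\Phi^p$, and let $\sigma$ be the operator $f\mapsto f\circ F$ on $\mathbb R[x]$. It preserves each power of the ideal $\mathfrak m=(x_1,\ldots,x_n)$. Let $\chi_\ell$ be the characteristic polynomial of $\sigma$ on the finite-dimensional space $\mathbb R[x]/\mathfrak m^\ell$, and let $d_\ell\ge\ell$ be its degree.

In a monomial basis ordered by degree, this operator is block triangular. Its diagonal blocks are the symmetric powers of $DF(0)^{\mathsf T}$. Hence the roots of $\chi_\ell$ are the nonzero numbers
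$$\lambda_1^{pa_1}\cdots\lambda_n^{pa_n},\qquad a_i\in\mathbb Z_{\ge0},\quad a_1+\cdots+a_n<\ell. \tag{3}$$

The first proposition gives a linear recurrence whose error is small relative to the terms of the recurrence. An error that is only small relative to a power of $\|x\|$ would not control signs.

**Proposition 4.1.** For all sufficiently large $\ell$, there are polynomials $b_{j,i}\in\mathfrak m$ such that
$$\chi_\ell(\sigma)f_j=\sum_{i=0}^{d_\ell-1}b_{j,i}\,\sigma^if_j,\qquad j=1,\ldots,m. \tag{4}$$
For rational data, such an $\ell$ can be computed.

*Proof.* Fix $j$, and let $J$ be the ideal generated by all $\sigma^if_j$, $i\ge0$. The polynomial $\chi_\ell(\sigma)f_j$ belongs to $J$. By the Cayley–Hamilton theorem it also belongs to $\mathfrak m^\ell$. For large $\ell$, the Artin–Rees lemma places it in $\mathfrak mJ$. For large $\ell$, the ideal $J$ is also generated by the $\sigma^if_j$ with $i<d_\ell$. This proves (4).

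For a given $\ell$, solvability of (4) is an ideal membership question, which Gröbner bases decide. We try $\ell=1,2,\ldots$ in turn. ∎

Fix any $\ell$ satisfying (4). Write $d=d_\ell$ and $\chi_\ell(t)=t^d+\sum_{i<d}c_it^i$. Let $C$ be the companion matrix with ones on the superdiagonal and last row $(-c_0,\ldots,-c_{d-1})$. By (3), $C$ is invertible. Define
$$w_j(x)=\big(f_j(x),f_j(F(x)),\ldots,f_j(F^{d-1}(x))\big)^{\mathsf T}.$$
Then (4) gives polynomial matrices $C_j(x)$ with
$$w_j(F(x))=C_j(x)\,w_j(x),\qquad C_j(0)=C. \tag{5}$$

Next we describe the backward solutions of the limiting recurrence. For $v\in\mathbb R^d$ and $k\ge0$, let $v[k]$ be the first entry of $C^{-k}v$. By (3), each eigenvalue of $C^{-1}$ is a positive number times a product of integer powers of the $\omega_i$. Using the Jordan form, grouping eigenvalues by modulus and taking real parts, we obtain a finite expansion
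$$v[k]=\sum_{(\beta,e)}\beta^kk^e\,g_{\beta,e}(v;\omega^k). \tag{6}$$
Here $\beta>0$, $e$ is a nonnegative integer, and $g_{\beta,e}(v;z)$ is linear in $v$ and a real trigonometric polynomial in $z\in\mathbb T^s$.

Since $C^{-(d-1)}v=(v[d-1],\ldots,v[0])^{\mathsf T}$, a nonzero $v$ has some $g_{\beta,e}(v;\cdot)$ that is not identically zero. Let $\operatorname{lead}(v;\cdot)$ be the one with lexicographically largest $(\beta,e)$. For that pair,
$$\frac{v[k]}{\beta^kk^e}-\operatorname{lead}(v;\omega^k)\longrightarrow0\qquad(k\to\infty). \tag{7}$$
Set $\operatorname{lead}(0;\cdot)=0$.

We normalize each polynomial separately on each residue class modulo $p$. Let $\nu(y)$ be the tuple with components
$$\nu_{r,j}(y)=\frac{w_j(\Phi^r(y))}{\|w_j(\Phi^r(y))\|},\qquad 0\le r<p,\quad1\le j\le m,$$
where a zero vector is left equal to zero.

**Definition 4.1.** A *profile* is a limit $u=(u_{r,j})$ of $\nu(y_i)$ along a sequence $y_i\to0$. A point $z\in\mathbb T^s$ is *regular* for $u$ if $\operatorname{lead}(u_{r,j};z)\ne0$ whenever $u_{r,j}\ne0$. For such $z$, put
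$$\eta(u,r,z)=H\big(\operatorname{sgn}\operatorname{lead}(u_{r,1};z),\ldots,\operatorname{sgn}\operatorname{lead}(u_{r,m};z)\big).$$
The profile is *blocked* if $\eta(u,r,z)$ is terminal for some $r$ and some regular $z$.

A nonzero trigonometric polynomial cannot vanish on a nonempty open set. The regular points of a profile therefore form an open dense subset of $\mathbb T^s$. The next result shows that $\eta$ describes observations in the past of the states $y_i$.

**Proposition 4.2.** Let $y_i\to0$ and $\nu(y_i)\to u$, and let $z$ be regular for $u$. There are a neighborhood $U$ of $z$ and an integer $k_0\ge1$ with the following property. For each fixed $k\ge k_0$ with $\omega^k\in U$, and all sufficiently large $i$,
$$h(\Phi^{r-pk}(y_i))=\eta(u,r,z),\qquad0\le r<p. \tag{8}$$

*Proof.* Choose $U$ on which each nonzero function $\operatorname{lead}(u_{r,j};\cdot)$ has constant sign and is bounded away from zero. By (7), there is $k_0\ge1$ such that
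$$\operatorname{sgn}u_{r,j}[k]=\operatorname{sgn}\operatorname{lead}(u_{r,j};z)$$
for all $r,j$ and all $k\ge k_0$ with $\omega^k\in U$. Fix such a $k$.

Near the origin the matrices in (5) are invertible. Applying (5) backward $k$ times gives
$$w_j(F^{-k}(x))=B_{j,k}(x)\,w_j(x),\qquad B_{j,k}(x)\to C^{-k}\quad(x\to0).$$
Take $x=\Phi^r(y_i)$ and read the first entry. If $u_{r,j}\ne0$, then
$$\frac{f_j(\Phi^{r-pk}(y_i))}{\|w_j(\Phi^r(y_i))\|}\longrightarrow u_{r,j}[k]\qquad(i\to\infty). \tag{9}$$
The limit is nonzero, so the signs agree for large $i$.

If $u_{r,j}=0$, then $w_j(\Phi^r(y_i))=0$ for large $i$, because each component of $\nu$ has norm zero or one. Hence $f_j(\Phi^{r-pk}(y_i))=0$, and the signs agree again. Applying $H$ proves (8). ∎

We only need the profiles of states that are stopped or that violate $p$-periodicity of the observation. Define
$$\mathcal I=(\mathbb R^n\setminus\mathcal S)\cup\{y:h(\Phi^p(y))\ne h(y)\},$$
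$$\mathcal K=\{u:\ \forall\varepsilon>0\ \exists y\in\mathcal I\ \ \|y\|<\varepsilon,\ \|\nu(y)-u\|<\varepsilon\}. \tag{10}$$
For a set $\mathcal P$, write $\operatorname{Pre}(\mathcal P)=\{x\in\mathcal S:\Phi(x)\in\mathcal P\}\cup(\mathcal P\setminus\mathcal S)$.

**Algorithm 1 (abstraction with an existence test).**

*Input:* $\Phi$, $\mathcal X$, $\mathcal D$, $\{\mathcal R_i\}_{i\in R}$ as in Problem 3.1.

1. Compute $p$, $\omega$, an integer $\ell$ satisfying (4), and the expansion (6).
2. Decide whether every $u\in\mathcal K$ is blocked. If not, return "no finite bisimulation".
3. Let $P_0$ be the partition into the nonempty fibers of $h$.
4. For $k=0,1,\ldots$, let $P_{k+1}$ consist of the nonempty sets $\mathcal P\cap\operatorname{Pre}(\mathcal P')$ with $\mathcal P\in P_0$ and $\mathcal P'\in P_k$. When $|P_{k+1}|=|P_k|$, return $P_k$ and its quotient.

The next two propositions show that the test in Step 2 is exact.

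**Proposition 4.3.** If $\mathcal T_e$ has a finite bisimulation, then every $u\in\mathcal K$ is blocked.

*Proof.* There are finitely many words, so $\mathcal O_N=\mathcal O_\infty$ for some $N\ge1$. Deleting the first letter maps this finite set of words into itself. Hence there are $M\ge0$ and $q\ge1$ such that every word satisfies
$$o_{k+q}=o_k\qquad(k\ge M). \tag{11}$$

Suppose that $u\in\mathcal K$ is not blocked. Take $y_i\in\mathcal I$ with $y_i\to0$ and $\nu(y_i)\to u$. A finite intersection of open dense sets is nonempty, so there is $z$ such that $z,z\omega,\ldots,z\omega^{N-1}$ are all regular for $u$.

Apply Proposition 4.2 to these $N$ points. We obtain a neighborhood $U$ of $z$ and $k_0\ge1$ such that, for each $k\ge k_0$ with $\omega^k\in U$ and all large $i$,
$$h(\Phi^{r-p(k+l)}(y_i))=\eta(u,r,z\omega^l),\qquad0\le r<p,\quad0\le l<N. \tag{12}$$
By Kronecker's theorem, choose three such values $k_1,k_2,k_3$ with
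$$k_1\equiv0,\quad k_2\equiv-1\pmod q,\qquad k_3\ge\max(k_1,k_2)+M.$$
Now fix $y=y_i$ with $i$ large enough for (12) to hold at all three values. Put $t=p(k_3+N-1)$ and $x=\Phi^{-t}(y)$.

For $k=k_3$, the states on the left of (12) are exactly $x,\Phi(x),\ldots,\Phi^{pN-1}(x)$. They are all active because $u$ is not blocked. Thus $x\in\mathcal O_N=\mathcal O_\infty$, and the word of $x$ is $o_k=h(\Phi^{k-t}(y))$. In particular, $y\in\mathcal S$.

Both $t-pk_1$ and $t-pk_2$ are at least $M$. Modulo $q$ they equal $t$ and $t+p$, respectively. Therefore (11), together with (12) for $r=l=0$, gives
$$h(y)=o_t=o_{t-pk_1}=\eta(u,0,z)=o_{t-pk_2}=o_{t+p}=h(\Phi^p(y)).$$
Since $y\in\mathcal S$, this contradicts $y\in\mathcal I$. ∎

**Proposition 4.4.** Assume (A2). If every $u\in\mathcal K$ is blocked, then there is $N$ such that every word of $\mathcal T_e$ satisfies $o_{k+p}=o_k$ for all $k\ge N$.

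*Proof.* We first show that, for some $N$,
$$\Phi^N(\mathcal O_N)\cap\mathcal I=\emptyset. \tag{13}$$
Otherwise, for each $N$ choose $x_N\in\mathcal O_N$ with $y_N:=\Phi^N(x_N)\in\mathcal I$. For each fixed $t\ge1$, the states $\Phi^{N-t}(x_N)$ are active and tend to zero by (A2). Taking $t=1$ shows that $y_N\to0$. Local invertibility then gives, for each fixed $t\ge1$,
$$\Phi^{-t}(y_N)=\Phi^{N-t}(x_N)\in\mathcal S\qquad\text{for all large }N. \tag{14}$$

The tuples $\nu(y_N)$ are bounded, so a subsequence converges to some $u\in\mathcal K$. Since $u$ is blocked, $\eta(u,r,z)$ is terminal for some $r$ and some regular $z$. Kronecker's theorem and Proposition 4.2 give $k\ge1$ such that $\Phi^{r-pk}(y_N)\notin\mathcal S$ for all large $N$ in the subsequence. This contradicts (14) with $t=pk-r\ge1$.

Fix $N$ satisfying (13). A state outside $\mathcal O_N$ stops before time $N$, and its word is constant from then on. If $x\in\mathcal O_N$, then $\Phi^N(x)\notin\mathcal I$. Thus $\Phi^N(x)\in\mathcal S$, and so $\Phi(x)\in\mathcal O_N$. By induction, $x\in\mathcal O_\infty$ and $\Phi^k(x)\notin\mathcal I$ for all $k\ge N$. The definition of $\mathcal I$ gives $o_{k+p}=o_k$ for these $k$. ∎

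**Theorem 4.1.** Let $\Phi$ be polynomial, let the given sets be semialgebraic, and assume (A1) and (A2). The following are equivalent.

1. $\mathcal T_e$ has a finite bisimulation.
2. Every profile in $\mathcal K$ is blocked.
3. For some $N$, every word of $\mathcal T_e$ is $p$-periodic from position $N$ on.

*Proof.* Propositions 4.3 and 4.4 give $1\Rightarrow2\Rightarrow3$. Under 3, each word is determined by its first $N+p$ letters, so there are finitely many words. ∎

In particular, the length of every cycle in a finite coarsest quotient divides $p$, a number that depends only on $D\Phi(0)$.

**Theorem 4.2.** For polynomial dynamics and semialgebraic sets with rational coefficients satisfying (A1) and (A2), Algorithm 1 terminates and solves Problem 3.1.

*Proof.* Step 1 is effective by Masser's theorem, Proposition 4.1 and computation of the Jordan form of $C$. Each $g_{\beta,e}(v;z)$ is a polynomial in $v$, $\operatorname{Re}z$ and $\operatorname{Im}z$ with computable real algebraic coefficients.

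The condition $\operatorname{lead}(v;z)>0$ is first-order. It says that $g_{\beta,e}(v;z)>0$ for some pair $(\beta,e)$, and that the functions belonging to all larger pairs vanish on $\mathbb T^s$. The other signs are expressed similarly. Thus regularity and blocking are first-order conditions. The set $\mathcal I$ and the graph of $\nu$ are semialgebraic, so (10) is first-order too. Step 2 is therefore decidable by Tarski's theorem, and its answer is correct by Theorem 4.1.

Suppose the test succeeds. The sets in $P_k$ are computable semialgebraic sets. By induction, two states share a set of $P_k$ exactly when their words have the same first $k+1$ letters. Hence $P_{k+1}$ refines $P_k$, and $|P_k|$ is bounded by the finite number of words. Step 4 therefore stops, with $P_{k+1}=P_k$. This equality says that $P_k$ is a bisimulation. It separates no two states with the same word, so it is the coarsest one. ∎

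**Example 4.1 (Example 3.1 continued).** Here $p=1$ and $s=0$. The only defining polynomial that vanishes at the origin is $f=x_2$. Put $g=\gamma x_1^2+x_1^3/4$. Substitution gives
$$f\circ\Phi=\tfrac14f+g,\qquad g\circ\Phi=\mu g+o(|f|+|g|)\quad(x\to0),$$
where $\mu=1/4$ if $\gamma\ne0$ and $\mu=1/8$ if $\gamma=0$. The limit (9) holds for every $k\ge0$. The sequence belonging to $f$ in a profile is therefore
$$4^k(a-4kb)\quad(\gamma\ne0),\qquad\qquad4^k(a+8b)-8^{k+1}b\quad(\gamma=0),$$
where $(a,b)$ is a limit of positive multiples of $(f(y_i),g(y_i))$.

If $\gamma\ge0$, the states $y_i=(1/i,0)\in\mathcal D$ give $a=0<b$. The leading term is negative, so this profile is not blocked. If $\gamma<0$, then near the origin $g\le0$ and $\mathcal I$ coincides with $\mathcal D$. Thus $a\ge0\ge b$, the leading term is nonnegative, and every profile in $\mathcal K$ is blocked. A finite bisimulation exists exactly when $\gamma<0$.

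Ding et al. allow singular matrices. To include their whole setting we use homogenization, which we will need again in Sec. 6.

**Proposition 4.5.** Consider any rational instance of Definition 3.1 in $\mathbb R^n$ whose map $\Psi$ has degree at most $\kappa\ge1$. One can compute an instance in $\mathbb R^{n+1}$ that has a finite bisimulation if and only if the original does. Its map is homogeneous of degree $\kappa$, its working set is bounded, and $\|\cdot\|$ is a Lyapunov function on that set.

*Proof.* Let $\mathcal B=\{(x,t):t>0,\ \|(x,t)\|\le1\}$ and $\pi(x,t)=x/t$. Define the homogeneous polynomial map
$$\hat\Psi(x,t)=\varepsilon\,t^\kappa\big(\Psi(x/t),1\big).$$
Choose a rational $\varepsilon>0$ such that the absolute values of the coefficients in each component sum to at most $1/2$. Then $\|\hat\Psi(\xi)\|\le\|\xi\|/2$ on $\mathcal B$, and $\hat\Psi(\mathcal B)\subseteq\mathcal B$.

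Replace each given set by its preimage under $\pi$ in $\mathcal B$. Since $\pi\circ\hat\Psi=\Psi\circ\pi$, a state $\xi\in\mathcal B$ has the same word as $\pi(\xi)$. Also $\pi(\mathcal B)=\mathbb R^n$, and the states outside $\mathcal B$ contribute only one word. ∎

**Corollary 4.1.** For affine $\Phi$ and semialgebraic sets with rational coefficients, Problem 3.1 can be solved without (A1) or (A2).

*Proof.* Proposition 4.5 with $\kappa=1$ gives a linear map $\hat A$ satisfying (A2). Its restriction to the rational subspace $W=\operatorname{im}\hat A^{n+1}$ is invertible. After $n+1$ transitions, every state has either stopped or entered $W$. So there are finitely many words if and only if finitely many start in $W$, and Theorem 4.2 decides this. If the answer is positive, run Steps 3 and 4 on the original system. ∎

**Remark 4.1.** If (A2) holds and $\mathcal D$ is a neighborhood of the origin, then $\mathcal O_N=\emptyset$ for some $N$, and a finite bisimulation always exists. Corollary 4.1 thus recovers the finite quotient of Ding et al. (2012), in its coarsest form. For their data, Steps 3 and 4 use only polytopic operations.

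## 5. System verification and parameter design

When Algorithm 1 returns a quotient, the states satisfying a Linear Temporal Logic formula form a union of its classes. That union can be computed by the automata construction in Ding et al. (2012, Sec. 5).

The existence test also answers a question about constraints. When $\mathcal D=\emptyset$, the set $\mathcal O_\infty$ is the maximal admissible set of $\mathcal X$. It is called *finitely determined* if it equals some $\mathcal O_N$.

**Corollary 5.1.** Let a polynomial map and a semialgebraic set $\mathcal X$ have rational coefficients and satisfy (A1) and (A2) with $\mathcal D=\emptyset$. It is decidable whether the maximal admissible set is finitely determined, and in that case the set is computable. The origin may lie on the boundary of $\mathcal X$.

*Proof.* With no regions, finite determination is equivalent to the existence of a finite bisimulation (Sec. 3). The set $\mathcal O_\infty$ is then the union of the classes whose word has no terminal letter. ∎

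One can also find all parameter values for which an exact finite model exists. Refinement alone describes these values only as a countable union of semialgebraic sets.

**Proposition 5.1.** Let $\Phi$ and the $f_j$ be polynomials with rational coefficients in $x$ and a parameter vector $\vartheta$. Suppose that $\Phi(0,\vartheta)=0$ and that $D_x\Phi(0,\vartheta)$ is invertible and independent of $\vartheta$. Suppose that (A2) holds for each $\vartheta$ in a given semialgebraic set $\Theta$ defined over $\mathbb Q$. Then the set of $\vartheta\in\Theta$ admitting a finite bisimulation is semialgebraic and computable.

*Proof.* Work in $\mathbb R[x,\vartheta]$, still with $\mathfrak m=(x_1,\ldots,x_n)$. The quotient by $\mathfrak m^\ell$ is a free $\mathbb R[\vartheta]$-module. On it, $\sigma$ is block triangular with diagonal blocks independent of $\vartheta$. Hence $\chi_\ell$ is independent of $\vartheta$, and the proof of Proposition 4.1 gives one computable $\ell$ for which (4) holds identically in $\vartheta$.

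The same $p$, $\omega$ and $C$ therefore serve all parameter values. Condition 2 of Theorem 4.1 becomes a first-order formula with free variable $\vartheta$, and quantifier elimination finishes the proof. ∎

## 6. Necessity of the assumptions

We reduce from the domino problem. No algorithm decides whether a finite set of Wang tiles admits a tiling of the plane (Berger, 1966). By compactness, such a tiling exists if and only if every finite square can be tiled.

We store a sequence of tiles in an orbit of a Hénon-type map, as in the anti-integrable limit of Aubry and Abramovici (1990). We identify the position $(i,j)$ with the index $2^i3^j$, as is done for multiplicative subshifts (Peres et al., 2014).

**Theorem 6.1.** For polynomial maps on $\mathbb R^8$ and semialgebraic sets with rational coefficients, the existence of a finite bisimulation is undecidable in each of the following classes.

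1. $\Phi(0)=0$, $D\Phi(0)=0$, the working set is bounded, and $\|\cdot\|$ is a Lyapunov function on it. In particular, (A2) holds.
2. (A1) holds, and (A2) is not assumed.

*Proof.* Number the tiles $1,\ldots,q$. Let $\mathcal A$ consist of the triples formed by a tile, an allowed right neighbor and an allowed upper neighbor. On $\mathbb R^3$ define
$$g(b)=\tfrac18+\prod_{a\in\mathcal A}4\|b-a\|_2^2.$$
If $g(b)<1$, then $b$ is at distance less than $1/2$ from a triple in $\mathcal A$. Compute a rational $\delta\in(0,1/2)$ such that $g(b)\le3/8$ whenever $\|b-a\|\le\delta$ for some $a\in\mathcal A$.

Let $Z(t)=\Lambda\prod_{j=1}^q(t-j)$, with an integer $\Lambda$ so large that $|Z(j\pm\delta)|>2(q+1)$ for all $j=1,\ldots,q$. The map $M(a,b)=(b,Z(b)-a)$ has a polynomial inverse. Also let $\varphi(t)=1+(t-1)^3$. This is an increasing bijection of $\mathbb R$ with $\varphi(0)=0$, $\varphi(1/2)=7/8$ and $\varphi(1)=1$.

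For $\xi=(\xi_1,\xi_2,\xi_3)\in(\mathbb R^2)^3$, write $g(\xi)$ for the value of $g$ at the first coordinates of $\xi_1,\xi_2,\xi_3$. Define a polynomial bijection of $\mathbb R^7$ by
$$\Psi(\xi,e)=\big(M^{-1}\xi_1,\ M^{-2}\xi_2,\ M^{-3}\xi_3,\ \varphi(e-g(\xi))\big).$$
Take $\mathcal X=\{e<1\}$, $\mathcal D=\{\xi_1=\xi_2=\xi_3,\ e=0\}$, and no regions. Since $g>0$, the set $\mathcal X$ is positively invariant. A finite bisimulation exists exactly when the finite stopping times are bounded.

Consider $y=(\zeta,\zeta,\zeta,0)\in\mathcal D$, and write $M^k\zeta=(b_k,b_{k+1})$. The last coordinate $e_k$ of $\Psi^{-k}(y)$ satisfies
$$e_0=0,\qquad e_k=\varphi^{-1}(e_{k-1})+g(b_k,b_{2k},b_{3k}). \tag{15}$$
By induction, $e_k\ge g(b_k,b_{2k},b_{3k})>0$ for $k\ge1$.

*Suppose that some $L\times L$ square cannot be tiled.* A state with finite stopping time at least $6^L$ must stop at some $y\in\mathcal D$. For this $y$ we have $e_k<1$ for $1\le k\le6^L$. Each of the corresponding triples $(b_k,b_{2k},b_{3k})$ therefore rounds to an element of $\mathcal A$. Placing the integer nearest to $b_{2^i3^j}$ at $(i,j)$, for $0\le i,j<L$, tiles the square. This is a contradiction, so the finite stopping times are bounded.

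*Suppose that the plane can be tiled.* For $k=2^i3^jk'$ with $k'$ coprime to $6$, let $\tau_k$ be the tile at $(i,j)$. Then $(\tau_k,\tau_{2k},\tau_{3k})\in\mathcal A$ for every $k\ge1$. We claim that there are real numbers with
$$b_0=0,\qquad|b_k-\tau_k|\le\delta,\qquad Z(b_k)-b_{k-1}-b_{k+1}=0\qquad(k\ge1). \tag{16}$$

First impose (16) only for $k\le N$, with $b_{N+1}=0$. On the box $\prod_{k\le N}[\tau_k-\delta,\tau_k+\delta]$, the left side of the $k$-th equation has opposite signs on the two faces $b_k=\tau_k\pm\delta$, by the choice of $\Lambda$. The Poincaré–Miranda theorem states that continuous functions with this property have a common zero in the box. A diagonal subsequence as $N\to\infty$ proves the claim.

Take $\zeta=(b_0,b_1)$. Every value of $g$ in (15) is at most $3/8$. Since $\varphi^{-1}(7/8)=1/2$, induction gives $0<e_k\le7/8$ for all $k\ge1$. Thus $\Psi^{-k}(y)$ has stopping time exactly $k$, and the finite stopping times are unbounded.

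We have shown that $\Psi$ admits a finite bisimulation if and only if there is no tiling. Proposition 4.5 now proves case 1, since a homogeneous map of degree at least two has zero Jacobian at the origin.

For case 2, take $\Phi(x,t)=((1-t)x+t\Psi(x),\,t)$, with working set $\mathcal X\times\{1\}$ and target set $\mathcal D\times\{1\}$. This system has the same words as $\Psi$. It fixes the origin, where its Jacobian has determinant one. ∎

## 7. Conclusions and final remarks

For polynomial systems with an invertible Jacobian at the equilibrium and uniform convergence on the working set, we characterized the semialgebraic observations that admit a finite bisimulation. For rational data the characterization is decidable, and the coarsest quotient is computable whenever it is finite. No neighborhood of the equilibrium needs to be hidden. With only one of the two assumptions, the problem is undecidable.

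We have not bounded the running time of the algorithm or the size of the quotient. Both depend on quantities that our proofs obtain by Noetherianity and compactness, namely $\ell$ in (4) and $N$ in (13). Explicit bounds remain open, as does decidability for singular Jacobians in low dimension.
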